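\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}

\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bta}{\boldsymbol{\eta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Proof of Posterior Propriety and Finite Variances in Small Area Models Shrinking Both Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sugasawa, Tamae and Kubokawa (2017) introduced a Bayesian Fay-Herriot model in which the sampling variances are shrunk together with the area means.
According to their main theorem, with $m$ areas, $p$ covariates and flat priors, the posterior is proper for $m>p+2$ and has finite variances for $m>p+6$.
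We give a one-page elementary proof.
Once the area-specific parameters are integrated out, $p$ areas absorb the flat prior on the regression coefficients, and what remains is bounded by a product of two power functions.
The argument also shows that the assertion on the variances of the regression coefficients fails in one degenerate situation, which we determine exactly. The theorem is proved in every other case.
For the version with covariates in the variances, we give a counterexample to the stated condition and a valid replacement.
\end{abstract}

\section{Introduction}

Direct survey estimates for small areas rest on few observations, and they are commonly stabilized through the model of Fay and Herriot (1979).
That model takes the sampling variances as known, although they too are estimated from few observations.
You and Chapman (2006) therefore included the variance estimates in the likelihood, and Maiti, Ren and Sinha (2014) shrank them by an empirical Bayes method.

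A fully Bayesian treatment is due to Sugasawa, Tamae and Kubokawa (2017), hereafter STK.
For area $i=1,\ldots,m$, let $X_i$ be the direct estimate of the mean, $S_i^2$ its estimated variance, $n_i$ the sample size and $\bz_i\in\RR^p$ the covariate vector.
Their model is
\begin{equation}\label{model}
\begin{split}
&X_i\mid\theta_i,\sigma_i^2\sim N(\theta_i,\sigma_i^2),\qquad
\theta_i\mid\bbe,\tau^2\sim N(\bz_i'\bbe,\tau^2),\\
&S_i^2\mid\sigma_i^2\sim\Gamma\Big(\frac{n_i-1}{2},\frac{n_i-1}{2\sigma_i^2}\Big),\qquad
\sigma_i^2\mid\gamma\sim IG(a_i,b_i\gamma),\qquad
\pi(\bbe,\tau^2,\gamma)\propto1,
\end{split}
\end{equation}
the joint density being the product of the displayed ones.
Here $a_i,b_i>0$ are given, and $\Gamma(a,b)$ and $IG(a,b)$ have densities proportional to $x^{a-1}e^{-bx}$ and $x^{-a-1}e^{-b/x}$.
The main theorem of STK (their Theorem 1) assumes $n_i>1$ and a design matrix of rank $p$.
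It asserts that the posterior is proper if $m>p+2$, and that $\bbe$, $\tau^2$ and $\gamma$ have finite posterior variances if $m>p+6$.
Propriety under other joint models for means and variances has since been studied by Ghosh, Myung and Moura (2018) and by Watakajaturaphon and F\'uquene-Pati\~no (2026), but we know of no other proof for (\ref{model}).

The proof of STK, which we quote from the arXiv version, integrates over $\bth=(\theta_1,\ldots,\theta_m)'$ after the $\sigma_i^2$, $\bbe$ and $\tau^2$.
This leads to an $m$-dimensional integral containing a negative power of the residual sum of squares of $\bth$, which is singular on the column space of the design matrix.
They use two orthogonal decompositions to bound that sum of squares below by a constant, but the constant is zero by the definition of their matrix $\boldsymbol{P}_2$.
Their route therefore needs a further argument for the singularity, as well as a separate matrix calculation for the moments of $\bbe$.

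We remove $\theta_i$ and $\sigma_i^2$ first, one area at a time, and then no singularity arises.
What is left is a linear regression whose errors are scale mixtures of normals.
We integrate $p$ of the error densities and bound the others by their suprema.
This one inequality gives the propriety and all the variances.

The ingredients have precedents.
Scale mixtures appear in the Fay-Herriot setting in Datta and Lahiri (1995) and Chakraborty, Datta and Mandal (2015).
Taking $p$ residuals as variables of integration is a familiar device in heavy-tailed regression; see Gagnon, Desgagn\'e and B\'edard (2020).
Uniform bounds on $f(x)$ and $|x|f(x)$ for an error density $f$ are used by Desgagn\'e and Gagnon (2019).
Fern\'andez and Steel (2000) showed, for a fixed mixing distribution, that the existence of posterior moments depends on both that distribution and the design. The exception in our Theorem \ref{thm1} is an instance of the same phenomenon.
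In (\ref{model}) the mixing distribution depends on two parameters with improper priors, and our contribution is a set of bounds in which these two parameters separate.
No result of the cited papers is used in the proofs.

Section \ref{sec:main} derives the form of the posterior and states the main theorem, and Section \ref{sec:var} treats covariates in the variances.
Section \ref{sec:conc} contains some closing comments, and the Appendix contains the proofs.

\section{Posterior propriety and finite variances}

\subsection{Model settings and the main theorem}\label{sec:main}

Throughout, the sample sizes are integers $n_i>1$, and $S_i^2>0$, as holds with probability one.
Let $D$ denote the data and $\bZ=(\bz_1,\ldots,\bz_m)'$, and put
$$
\nu_i=\frac{n_i-1}{2}\ge\frac12,\qquad
\alpha_i=a_i+\nu_i>\frac12,\qquad
\lambda_i=\nu_iS_i^2+b_i\gamma,\qquad
r_i=X_i-\bz_i'\bbe .
$$
Write $\phi(x;V)$ for the $N(0,V)$ density.
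Integrating $\theta_i$ out of the first line of (\ref{model}) gives $\phi(r_i;\tau^2+\sigma_i^2)$.
Up to a constant, the second line contributes $\gamma^{a_i}(\sigma_i^2)^{-\alpha_i-1}e^{-\lambda_i/\sigma_i^2}$, which is proportional to $\gamma^{a_i}\lambda_i^{-\alpha_i}$ times the $IG(\alpha_i,\lambda_i)$ density.
The latter is the density of $\lambda_i/G_i$ with $G_i\sim\Gamma(\alpha_i,1)$.
Hence
\begin{equation}\label{pos}
\pi(\bbe,\tau^2,\gamma\mid D)\propto hL,\qquad
h=\prod_{i=1}^m\gamma^{a_i}\lambda_i^{-\alpha_i},\qquad
L=\prod_{i=1}^mf_i(r_i),
\end{equation}
where, with the expectation taken over $G_i$,
$$
f_i(x)=\E\,\phi(x;V_i),\qquad V_i=\tau^2+\lambda_i/G_i .
$$
For fixed $(\tau^2,\gamma)$, each $f_i$ is a probability density on $\RR$.

Call area $j$ \emph{exceptional} if all three of the following hold: $n_j=2$, $a_j\le1/2$, and the vectors $\bz_i$, $i\ne j$, do not span $\RR^p$.
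The first two conditions together are equivalent to $\alpha_j\le1$, and the third says that area $j$ has leverage one.

\begin{thm}\label{thm1}
Let $n_i>1$ for all $i$ and $\rank(\bZ)=p$.\\
{\rm (a)} If $m>p+2$, the posterior distribution is proper.\\
{\rm (b)} If $m>p+6$, then $\tau^2$ and $\gamma$ have finite posterior variances, and $\bbe$ has finite posterior variances if and only if no area is exceptional.
\end{thm}

This is Theorem 1 of STK, apart from the mention of exceptional areas.
No such area exists under their recommended choice $a_i=2$, or under any choice with all $a_i>1/2$.
When one does exist, the ``only if'' part shows that their assertion about $\bbe$ is false.
An example is $m=9$, $p=2$, $n_1=2$, $a_1=1/2$, $\bz_1=(1,1)'$ and $\bz_i=(1,0)'$ for $i\ge2$.
Thus Theorem \ref{thm1} establishes each of their assertions in every case in which it is true.
The proof is in the Appendix.

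\subsection{Covariates in the sampling variances}\label{sec:var}

STK also consider the model in which $\gamma$ is replaced in area $i$ by $\gamma_i=\gamma\exp(\bw_i'\bta)$, where $\bw_i\in\RR^q$ and $\pi(\bbe,\tau^2,\gamma,\bta)\propto1$.
Their Theorem 2 asserts the same conclusions as before, provided that $\sum_ia_iw_{ik}$ and $\sum_in_iw_{ik}$ have the same nonzero sign for each $k$.

This condition does not ensure propriety.
Take $q=1$, all $a_i=2$, $w_1=3$ and $w_i=2$ for $i\ge2$, so that the condition holds.
Formula (\ref{pos}) remains valid with $\gamma_i$ in place of $\gamma$ in the $i$-th factors.
Substituting $g=\gamma e^{2\eta}$ gives $\gamma_1=ge^{\eta}$, $\gamma_i=g$ for $i\ge2$, and $d\gamma=e^{-2\eta}dg$.
On the set where $\|\bbe\|\le1$, $\tau^2,g\in[1,2]$ and $\eta\le0$, the $\lambda_i$ stay in a compact subset of $(0,\infty)$.
On that set, therefore, $h\ge ce^{2\eta}$ and $L\ge c$ for some $c>0$, the latter by restricting to $G_i\in[1,2]$.
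The total mass is at least a positive multiple of $\int_{-\infty}^0e^{2\eta}e^{-2\eta}d\eta=\infty$, however large $m$ is.

Our argument supplies a valid condition.
Let $\bW=(\bw_1,\ldots,\bw_m)'$ and
$$
Q(\xi,\bta)=\sum_{i=1}^m\max\big\{\nu_i(\xi+\bw_i'\bta),\,-a_i(\xi+\bw_i'\bta)\big\},\qquad
\kappa=\inf_{\bta}Q(1,\bta).
$$
The number $\kappa$ does not involve the $X_i$ or $S_i^2$, and it can be computed by linear programming.

\begin{thm}\label{thm2}
In the model with variance covariates, let $n_i>1$ for all $i$, $\rank(\bZ)=p$ and $\rank(\bW)=q$.\\
{\rm (a)} If $m>p+2$ and $\kappa>1$, the posterior distribution is proper.\\
{\rm (b)} If $m>p+6$, $\kappa>3$ and all $n_i\ge4$, then $\bbe$, $\tau^2$, $\gamma$ and $\bta$ have finite posterior variances.
\end{thm}

\section{Concluding remarks}\label{sec:conc}

The proof shows where the conditions on $m$ come from.
The flat prior on $\bbe$ uses up $p$ of the direct estimates, and each of the remaining $m-p$ supplies a factor $(1+\tau^2)^{-1/2}$.
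Each variance estimate supplies a factor $(1+\gamma)^{-1/2}$.
Propriety then follows from $(m-p)/2>1$, and the second moments from $(m-p)/2>3$.
For $\bbe$ alone, the same proof works for $m>p+4$.
The conditions in Theorem \ref{thm2} are sufficient, and we do not claim that they are necessary.

\section*{Appendix}

Below, $C$ denotes a positive constant, varying from place to place, that depends only on the data and on the $a_i$, $b_i$ and $n_i$.
All integrands are nonnegative, so the order of integration is immaterial.

\bigskip\noindent
{\bf Proof of Theorem \ref{thm1}.}\quad
Put $u=1+\tau^2$, $v=1+\gamma$ and $k=(m-p)/2$.
Since $v/C\le\lambda_i\le Cv$ and $\sum_i\nu_i\ge m/2\ge k$, we have
$$
h\le Cv^{-k},\qquad \frac{u}{C(1+G_i)}\le V_i\le Cuv\,(1+G_i^{-1}).
$$
The normal density satisfies $\phi(x;V)\le V^{-1/2}$ and $x^2\phi(x;V)\le V^{1/2}$.
Also, $\E\,G_i^{s}$ is finite exactly when $s>-\alpha_i$, and in particular for $s=\pm1/2$.
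Taking expectations gives
\begin{equation}\label{bounds}
f_i(x)\le Cu^{-1/2},\qquad
x^2f_i(x)\le Cu^{1/2}v,\qquad
\int x^2f_i(x)\,dx=\E\,V_i\
\begin{cases}\le Cuv,&\alpha_i>1,\\ =\infty,&\alpha_i\le1.\end{cases}
\end{equation}
Call a set $B$ of $p$ areas a \emph{basis} if the $\bz_i$, $i\in B$, are linearly independent. One exists because $\rank(\bZ)=p$.
The map $\bbe\mapsto(r_i)_{i\in B}$ is then an invertible affine change of variables, so for nonnegative functions $g_i$,
\begin{equation}\label{key}
\int\prod_{i=1}^mg_i(r_i)\,d\bbe\ \le\ C\,\prod_{i\in B}\int g_i(x)\,dx\ \prod_{i\notin B}\sup_xg_i(x).
\end{equation}

For part (a), take $g_i=f_i$ in (\ref{key}) to get $\int L\,d\bbe\le Cu^{-k}$.
As $k>1$,
$$
\int hL\,d\bbe\,d\tau^2d\gamma\le C\int_1^\infty\!\!\int_1^\infty(uv)^{-k}\,du\,dv<\infty .
$$

For part (b) we have $k>3$, so the last integral stays finite when its integrand is multiplied by $(uv)^2$.
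Since $\tau^2,\gamma\le uv$, this settles $\tau^2$ and $\gamma$.

Suppose that no area is exceptional, and fix a basis $B$.
Since $\bbe$ is an affine function of $(r_j)_{j\in B}$, it suffices to show that $\E(r_j^2\mid D)<\infty$ for $j\in B$.
Apply (\ref{key}) with $g_j(x)=x^2f_j(x)$ and $g_i=f_i$ for $i\ne j$.
If $\alpha_j>1$, use the basis $B$.
If $\alpha_j\le1$, use a basis omitting $j$, which exists because $j$ is not exceptional.
In both cases (\ref{bounds}) gives $\int r_j^2L\,d\bbe\le C\,(uv)\,u^{-k}$.
The extra factor $uv$ is at most $(uv)^2$, so $\E(r_j^2\mid D)<\infty$.

Conversely, if $j$ is exceptional, choose $\bfe$ with $\bz_j'\bfe=1$ and $\bz_i'\bfe=0$ for $i\ne j$.
Along every line parallel to $\bfe$, the factors $f_i(r_i)$, $i\neq j$, are positive constants, while $r_j^2f_j(r_j)$ has infinite integral by (\ref{bounds}).
Hence $\E(r_j^2\mid D)=\infty$, and so $\E(\|\bbe\|^2\mid D)=\infty$.
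\qed

\bigskip\noindent
{\bf Proof of Theorem \ref{thm2}.}\quad
Keep $u$ and $k$ as above, and put $\xi=\log\gamma$, so that $d\gamma=e^\xi d\xi$.
The bounds (\ref{bounds}) hold with $1+\gamma_i$ in place of $v$, so again $\int L\,d\bbe\le Cu^{-k}$.
Moreover, $\gamma_i^{a_i}\lambda_i^{-\alpha_i}\le C\min(\gamma_i^{a_i},\gamma_i^{-\nu_i})$, which gives $h\le Ce^{-Q}$.

The function $Q$ is nonnegative, continuous and positively homogeneous, and hence $\kappa\xi\le Q$.
If $Q(\xi,\bta)=0$, then all $\xi+\bw_i'\bta$ vanish, so $Q(-\xi,-\bta)=0$ as well.
This forces $\xi=0$, and then $\bta=\boldsymbol{0}$ because $\rank(\bW)=q$.
Thus $Q\ge(|\xi|+\|\bta\|)/C$, and $e^{-\varepsilon Q}$ is integrable for every $\varepsilon>0$.

For part (a), the total mass is at most
$$
C\int_1^\infty u^{-k}du\int e^{-(1-1/\kappa)Q}\,d\xi\,d\bta<\infty .
$$
For part (b), we have $\alpha_j>\nu_j\ge3/2$, so $\int r_j^2L\,d\bbe\le C(1+\gamma_j)u^{1-k}$ for $j$ in a basis.
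Each of $1+\gamma_j$, $\gamma^2$ and $\|\bta\|^2$ is at most $Ce^{2Q/3}$, because $\nu_j\log\gamma_j\le Q$, $3\xi\le Q$ and $\|\bta\|\le CQ$.
All the required second moments are therefore at most
$$
C\int_1^\infty u^{2-k}du\int e^{-(1/3-1/\kappa)Q}\,d\xi\,d\bta,
$$
which is finite.
\qed

\end{document}
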